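# A short proof that discrete optimal controls of stable semilinear elliptic problems converge to relaxed optima

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reprove a theorem of Casas on nonconvex control problems with pointwise state constraints. The state equation is monotone, semilinear and elliptic, posed on a bounded convex domain in two or three dimensions, and the controls take values in a compact set. The problem is discretized by finite elements on quasi-uniform meshes. If it is strictly feasible and its optimal cost is continuous in the constraint level, then the discrete optimal costs converge to that cost, and the discrete optimal controls accumulate only at optimal relaxed controls. Besides standard linear theory and compactness, the proof needs one maximum principle inequality, one fixed point argument and one variance computation.

## 1 INTRODUCTION

A nonconvex control problem may have no solution even though its finite element discretizations have one. What do the discrete solutions approximate? For semilinear elliptic equations with pointwise state constraints, Casas (1996, Theorem 5) showed that they approximate solutions of the relaxed problem, provided the constraint is strictly feasible and the optimal cost is stable under perturbations of it. His result is Theorem 3 below. See Warga (1972) for relaxation and Chryssoverghi and Kokkinis (1994) for earlier work on its discretization.

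Casas solves relaxed problems at neighbouring constraint levels, approximates their solutions by ordinary controls using Warga's density theorem, and approximates those in turn by discrete controls. A separate theorem identifies the relaxed and ordinary infima. The uniform convergence of the continuous and discrete states is used without proof. For the discrete states see Casas and Mateos (2002), and also Vexler (2024), who obtains error estimates for non-Lipschitz nonlinearities by truncation and duality.

Two observations shorten the argument. First, a single inequality (Lemma 1) bounds the continuous and discrete states, gives their existence, and controls the effect of changing the mesh and the control together. We need no truncation of the nonlinearity, no Stampacchia iteration and no duality argument. Second, sampling a relaxed control once in each element approximates it directly by a discrete control (Lemma 3). This replaces both approximation steps, including the density theorem. The theorem then follows from one chain of inequalities, without perturbed relaxed problems. No result of Casas's paper is used.

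Both devices have precedents. Lemma 1 is a form of the barrier argument used for a posteriori estimates by Nochetto, Schmidt, Siebert and Veeser (2006). The variance argument appears in Cassels (1975) and, for relaxation gaps, in Bonnans et al. (2022). Köhler, Kröger and Kirches (2024) apply randomized rounding to mixed-integer elliptic control, and Kirches, Manns and Ulbrich (2021) combine weak\* approximation on grids with compactness. The last step follows the usual pattern of Γ-convergence. Our contribution is to assemble these ideas into a short and complete proof.

## 2 THE CONTROL PROBLEM

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be open, bounded and convex, with boundary $\Gamma$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Let
$$Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy),\qquad a(y,z)=\sum_{i,j}\int_\Omega a_{ij}\,\partial_iy\,\partial_jz\,dx,$$
where the coefficients are Lipschitz on $\bar\Omega$ and uniformly elliptic with constant $\lambda>0$.

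Let $K\subset\mathbb R^m$ be nonempty and compact, and let $g:\bar\Omega\times\mathbb R\to\mathbb R$ be continuous. The functions $f,L:\Omega\times\mathbb R\times K\to\mathbb R$ are measurable in $x$ and continuous in $(y,k)$, and $f$ is nonincreasing in $y$. For each $M\ge0$ we assume that there are $\psi_M\in L^2(\Omega)$ and $\phi_M\in L^1(\Omega)$ with
$$|f(x,y,k)|\le\psi_M(x),\qquad |L(x,y,k)|\le\phi_M(x)\tag{1}$$
for a.e. $x$ and all $|y|\le M$, $k\in K$. Casas assumes an $L^2$ bound on $f$ at $y=0$ and a local Lipschitz condition with an $L^2$ coefficient. Together these imply the first bound in (1).

Let $\mathcal U$ consist of the measurable maps $u:\Omega\to K$. The state $y_u\in H^1_0(\Omega)\cap H^2(\Omega)$ solves
$$Ay=f(x,y,u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.$$
Its existence and uniqueness are part of Theorem 1. Put
$$J(u)=\int_\Omega L(x,y_u,u)\,dx,\qquad c(u)=\max_{x\in\bar\Omega}g(x,y_u(x)).$$
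The control problem is
$$(P_\delta)\qquad\text{minimize }J(u)\quad\text{subject to }u\in\mathcal U,\ c(u)\le\delta .$$
We set $v(\delta)=\inf(P_\delta)$ and $\delta_0=\inf_{\mathcal U}c$. Thus $\delta>\delta_0$ means that some control satisfies the constraint strictly.

**Definition 1** (Casas) *Problem $(P_\delta)$ is stable if $v(\delta')\to v(\delta)$ as $\delta'\to\delta$ from either side.*

For $\rho\in L^2(\Omega)$ let $G\rho\in H^1_0(\Omega)$ solve $Aw=\rho$. Since $\Omega$ is convex and the coefficients are Lipschitz, $G$ is bounded from $L^2(\Omega)$ to $H^2(\Omega)$; see Grisvard (1985, Theorem 3.2.1.2). (An antisymmetric part of $(a_{ij})$ only adds a first order term with bounded coefficients.) Since $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$, the operator $G:L^2(\Omega)\to C(\bar\Omega)$ is compact. All operator norms below refer to this last pair of spaces.

**Lemma 1** *If $e\in C(\bar\Omega)$, $\rho\in L^2(\Omega)$ and $e\rho\le0$ a.e., then*
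$$\|e\|_\infty\le2\|e-G\rho\|_\infty .$$

*Proof.* Put $w=G\rho$, $\kappa=\|e-w\|_\infty$ and $z=(w-\kappa)^+\in H^1_0(\Omega)$. Where $z>0$ we have $e>0$, hence $\rho\le0$. Therefore
$$\lambda\|\nabla z\|_2^2\le a(w,z)=\int_\Omega\rho z\,dx\le0,$$
so $w\le\kappa$. Changing signs gives $w\ge-\kappa$, and then $|e|\le|e-w|+|w|\le2\kappa$. □

## 3 THE RELAXED PROBLEM AND ITS STATE EQUATION

Let $\mathcal R$ be the set of weak\* measurable maps $r$ from $\Omega$ to the probability measures on $K$. It is a subset of $L^\infty(\Omega,M(K))=L^1(\Omega,C(K))^*$ under the pairing
$$\langle r,\theta\rangle=\int_\Omega\int_K\theta(x,k)\,r(x)(dk)\,dx .$$
Convergence in $\mathcal R$ always means weak\* convergence. The set $\mathcal R$ is weak\* compact, a standard consequence of the Banach–Alaoglu theorem (Warga, 1972, Chapter IV). It is bounded, and $C(\bar\Omega\times K)$ is dense in $L^1(\Omega,C(K))$. Hence its topology is given by the metric
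$$d(r,s)=\sum_{j\ge1}2^{-j}|\langle r-s,\theta_j\rangle|,\tag{2}$$
where $(\theta_j)$ is dense in the unit ball of $C(\bar\Omega\times K)$. We regard $\mathcal U$ as a subset of $\mathcal R$ by identifying $u(x)$ with the Dirac measure at $u(x)$.

For $r\in\mathcal R$ and $y\in C(\bar\Omega)$ put
$$F_r(y)(x)=\int_Kf(x,y(x),k)\,r(x)(dk).$$
By (1) and dominated convergence, $F_r:C(\bar\Omega)\to L^2(\Omega)$ is continuous, and $|F_r(y)|\le\psi_M$ when $\|y\|_\infty\le M$. The monotonicity of $f$ gives
$$(y-z)\,\big(F_r(y)-F_r(z)\big)\le0\quad\text{a.e.}\tag{3}$$

The relaxed state $y_r$ is the solution of $y=GF_r(y)$. We extend $J$ and $c$ to $\mathcal R$ by
$$J(r)=\langle r,L(\cdot,y_r,\cdot)\rangle,\qquad c(r)=\max_{x\in\bar\Omega}g(x,y_r(x)),$$
and consider
$$(RP_\delta)\qquad\text{minimize }J(r)\quad\text{subject to }r\in\mathcal R,\ c(r)\le\delta .$$

We treat the state equation and its Galerkin approximations together. Let $V$ be either $H^1_0(\Omega)$ or a finite dimensional subspace of $H_0^1(\Omega)\cap C(\bar\Omega)$. Define $G_V\rho\in V$ by $a(G_V\rho,z)=\int_\Omega\rho z\,dx$ for all $z\in V$. In the first case $G_V=G$, and in both cases $G_V:L^2(\Omega)\to C(\bar\Omega)$ is compact. From now on we fix
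$$M=2\|G\|\,\|\psi_0\|_2+1,\qquad B=\{y\in C(\bar\Omega):\|y\|_\infty\le M\},$$
and we put $\varepsilon(V)=2\|G_V-G\|\,\|\psi_M\|_2$.

**Theorem 1** *(i) If $\varepsilon(V)<1$ and $r\in\mathcal R$, then $y=G_VF_r(y)$ has exactly one solution $y_r^V$ in $C(\bar\Omega)$, and it lies in $B$.*

*(ii) If $\varepsilon(V_i)\to0$ and $r_i\to r$, then $y_i=y_{r_i}^{V_i}$ converges uniformly to $y_r$, and $\langle r_i,L(\cdot,y_i,\cdot)\rangle\to J(r)$.*

*In particular, taking $V=V_i=H^1_0(\Omega)$, the state $y_r$ is well defined, and $J$ and $c$ are continuous on $\mathcal R$.*

*Proof.* (i) The difference $e\in V$ of two solutions satisfies $a(e,e)\le0$ by (3), so $e=0$.

The map $G_VF_r$, followed by the radial retraction onto $B$, sends $B$ continuously into a compact subset of $B$. By Schauder's theorem it has a fixed point $y$. Thus $y=tG_VF_r(y)$ with $0<t\le1$, and $t=1$ unless $\|y\|_\infty=M$. By (3), Lemma 1 applies to $e=y$ and $\rho=t(F_r(y)-F_r(0))$. It gives
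$$\|y\|_\infty\le2t\,\|(G_V-G)F_r(y)+GF_r(0)\|_\infty\le\varepsilon(V)+2\|G\|\,\|\psi_0\|_2<M .$$
Hence $t=1$.

(ii) Apply Lemma 1 to $e=y_i-y_r$ and $\rho=F_{r_i}(y_i)-F_{r_i}(y_r)$. Since
$$e-G\rho=(G_{V_i}-G)F_{r_i}(y_i)+G\big(F_{r_i}(y_r)-F_r(y_r)\big),$$
we obtain
$$\|y_i-y_r\|_\infty\le\varepsilon(V_i)+2\,\big\|G\big(F_{r_i}(y_r)-F_r(y_r)\big)\big\|_\infty .\tag{4}$$
For every $z\in L^2(\Omega)$, the function $z(x)f(x,y_r(x),k)$ belongs to $L^1(\Omega,C(K))$. Hence $F_{r_i}(y_r)\rightharpoonup F_r(y_r)$ in $L^2(\Omega)$. As $G$ is compact, the right side of (4) tends to zero.

Finally, $|\langle r_i,L(\cdot,y_i,\cdot)\rangle-J(r)|$ is at most
$$\int_\Omega\max_{k\in K}|L(x,y_i,k)-L(x,y_r,k)|\,dx+|\langle r_i-r,L(\cdot,y_r,\cdot)\rangle| .$$
The integrand is bounded by $2\phi_M$ and tends to zero a.e., because $L(x,\cdot,\cdot)$ is uniformly continuous on $[-M,M]\times K$. The second term tends to zero because $r_i\to r$. □

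## 4 FINITE ELEMENT APPROXIMATION OF THE CONTROL PROBLEM

Let $\{\mathcal T_h\}$ be a regular family of triangulations satisfying the inverse assumption, that is, a shape regular and quasi-uniform family. Here $h$ is the largest diameter of a simplex. Let $\Omega_h\subset\Omega$ be the interior of the union of the simplices, and let $N_h$ be the set of vertices. The vertices on $\partial\Omega_h$ lie on $\Gamma$, and the meshes fill the domain: $|\Omega\setminus\Omega_h|\to0$. The boundary simplices $T$ are enlarged to curved cells $\hat T\supset T$, and $\hat T=T$ otherwise, so that the cells partition $\Omega$ up to a null set. Put
$$\mathcal U_h=\{u\in\mathcal U: u\text{ is constant on each }\hat T\},$$
$$V_h=\{z\in C(\bar\Omega): z\text{ is affine on each }T,\ z=0\text{ on }\bar\Omega\setminus\Omega_h\}.$$

The discrete state of $u\in\mathcal U_h$ is $y_h(u)=y_u^{V_h}$, the solution $y\in V_h$ of
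$$a(y,z)=\int_\Omega f(x,y,u)\,z\,dx\qquad\forall z\in V_h .\tag{5}$$
With
$$J_h(u)=\int_{\Omega_h}L(x,y_h(u),u)\,dx,\qquad c_h(u)=\max_{x\in N_h}g(x,y_h(u)(x)),$$
the discrete problem is
$$(P_{\delta h})\qquad\text{minimize }J_h(u)\quad\text{subject to }u\in\mathcal U_h,\ c_h(u)\le\delta .$$

**Remark 1** This is Casas's scheme, in which $|\Omega\setminus\Omega_h|\to0$ is implicit. Our copy of his paper lacks the displays defining the discrete spaces and the discrete equation, and the last formula of his Theorem 5. We state them in the form used by his surrounding text and proof.

For small $h$,
$$\{x\in\Omega:\operatorname{dist}(x,\Gamma)>h\}\subset\Omega_h .\tag{6}$$
Indeed, the set on the left is convex, hence connected. It meets $\Omega_h$ because $|\Omega\setminus\Omega_h|\to0$. It misses $\partial\Omega_h$, every point of which is within $h$ of a vertex on $\Gamma$.

The only finite element estimate we need concerns the linear equation. Its proof is classical. The letter $C$ denotes constants independent of $h$.

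**Lemma 2** *For small $h$, $\|G_{V_h}-G\|\le Ch^{1/2}$.*

*Proof.* Let $\|\rho\|_2\le1$ and $w=G\rho$, and let $I_hw\in V_h$ be the nodal interpolant of $w$. The function $w$ vanishes on $\Gamma$ and has norm at most $C$ in $C^{0,1/2}(\bar\Omega)$. Hence $|w-I_hw|\le Ch^{1/2}$ on each simplex and, by (6), also outside $\Omega_h$.

We use the standard interpolation and inverse inequalities (Ciarlet, 1978, Sections 3.1 and 3.2):
$$\|\nabla(w-I_hw)\|_{L^2(\Omega_h)}\le Ch\|w\|_{H^2(\Omega)},\qquad\|z\|_\infty\le Ch^{-n/6}\|z\|_6\quad(z\in V_h).$$
The function $e=G_{V_h}\rho-I_hw\in V_h$ vanishes outside $\Omega_h$, so
$$\lambda\|\nabla e\|_2^2\le a(e,e)=a(w-I_hw,e)\le Ch\|\nabla e\|_2 .$$
The embedding $H^1_0(\Omega)\subset L^6(\Omega)$ now gives $\|e\|_\infty\le Ch^{1-n/6}\le Ch^{1/2}$. □

Thus $\varepsilon(V_h)\to0$, and Theorem 1 applies to $V_h$ for small $h$. Along any sequence $h\to0$ it yields
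$$u_h\in\mathcal U_h,\ u_h\to r\quad\Longrightarrow\quad\|y_h(u_h)-y_r\|_\infty\to0,\quad J_h(u_h)\to J(r),\quad c_h(u_h)\to c(r).\tag{7}$$
For $J_h$, note that the omitted part of the integral is at most $\int_{\Omega\setminus\Omega_h}\phi_M\to0$ in absolute value. For $c_h$, note that $g(\cdot,y_h(u_h))\to g(\cdot,y_r)$ uniformly, and that by (6) each point of $\Omega$ is within $h$ of $N_h$ once $h$ is small.

Next we show that every relaxed control is a limit of discrete controls.

**Lemma 3** *For every $r\in\mathcal R$ there are $u_h\in\mathcal U_h$ with $u_h\to r$ as $h\to0$.*

*Proof.* Independently for each $T\in\mathcal T_h$, draw a point $(x_T,k_T)\in T\times K$ with law $|T|^{-1}r(x)(dk)\,dx$. Set $u_h=k_T$ on $\hat T$.

Let $\theta\in C(\bar\Omega\times K)$ satisfy $|\theta|\le1$ and have modulus of continuity $\omega$. Put $Z=\sum_T|T|\,\theta(x_T,k_T)$. Then
$$|\langle u_h,\theta\rangle-Z|\le|\Omega|\,\omega(h)+|\Omega\setminus\Omega_h|,\qquad|\mathbb EZ-\langle r,\theta\rangle|\le|\Omega\setminus\Omega_h|,$$
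and independence gives
$$\operatorname{Var}Z\le\sum_T|T|^2\le|\Omega|\,h^n .$$
Hence $\mathbb E|\langle u_h-r,\theta\rangle|\to0$. These expectations are at most $2|\Omega|$, so (2) gives $\mathbb E\,d(u_h,r)\to0$. For each $h$, choose an outcome for which $d(u_h,r)$ does not exceed its mean. □

**Theorem 2** *If $\delta>\delta_0$, there is $h_\delta>0$ such that $(P_{\delta h})$ has a solution whenever $h\le h_\delta$.*

*Proof.* Take $u\in\mathcal U$ with $c(u)<\delta$, and take $u_h\to u$ from Lemma 3. By (7), $u_h$ is feasible for $(P_{\delta h})$ when $h$ is small. Consider the pairs in $\mathcal U_h\times(V_h\cap B)$ that satisfy (5) and the nodal constraints. They form a nonempty bounded set in a finite dimensional space. By (1) and dominated convergence, this set is closed and the cost is continuous on it. So the minimum is attained. □

We can now prove the main result.

**Theorem 3** (Casas) *Under the assumptions of Sections 2 and 4, let $\delta>\delta_0$ and let $(P_\delta)$ be stable. For $h\le h_\delta$ let $\bar u_h$ solve $(P_{\delta h})$. Then every sequence $h\to0$ has a subsequence along which $\bar u_h$ converges weakly\* in $L^\infty(\Omega,M(K))$ to some $\bar r\in\mathcal R$. Every such limit solves $(RP_\delta)$, and $y_h(\bar u_h)\to y_{\bar r}$ uniformly along the subsequence. Moreover,*
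$$\lim_{h\to0}J_h(\bar u_h)=\min(RP_\delta)=\inf(P_\delta).$$

*Proof.* Let $r$ be feasible for $(RP_\delta)$, let $\delta'>\delta$, and take $u_h\to r$ from Lemma 3. Since $c$ is continuous, $u_h$ is feasible for $(P_{\delta'})$ when $h$ is small. Thus $v(\delta')\le\lim J(u_h)=J(r)$. Letting $\delta'\downarrow\delta$ gives
$$v(\delta)\le\inf(RP_\delta).\tag{8}$$

Next let $\delta'<\delta$, let $u$ be feasible for $(P_{\delta'})$, and take $u_h\to u$ from Lemma 3. By (7), $u_h$ is feasible for $(P_{\delta h})$ when $h$ is small. Thus $\limsup J_h(\bar u_h)\le\lim J_h(u_h)=J(u)$. Taking the infimum over $u$ and letting $\delta'\uparrow\delta$ gives
$$\limsup_{h\to0}J_h(\bar u_h)\le v(\delta).\tag{9}$$

Convergent subsequences exist because $\mathcal R$ is a compact metric space. Suppose that $h_i\to0$ and $\bar u_{h_i}\to\bar r$. By (7), the states converge uniformly and $c(\bar r)\le\delta$. Combining (7), (8) and (9),
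$$v(\delta)\le\inf(RP_\delta)\le J(\bar r)=\lim_iJ_{h_i}(\bar u_{h_i})\le v(\delta).$$
Equality holds throughout, so $\bar r$ solves $(RP_\delta)$. Every sequence $h\to0$ has such a subsequence, so the whole family $J_h(\bar u_h)$ tends to $v(\delta)$. □
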